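# The exact quantum cost of nested simulation for loss probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of estimating $\mathbb P[\mathbb E[X\mid Y]\ge0]$. Giles and Haji-Ali reach a root mean squared error $\varepsilon$ with $O(\varepsilon^{-2}|\log\varepsilon|^2)$ samples under two assumptions: the ratio of $|\mathbb E[X\mid Y]|$ to the conditional standard deviation has density at most $\rho_0$ near zero, and a normalised conditional moment of order $q>2$ is bounded. We determine how far this cost can be reduced, under the same assumptions, when the samplers are black boxes that can be run and reversed on a quantum computer. The optimal worst-case number of sampler calls is $(\pi/2+o(1))\,\rho_0\,\varepsilon^{-1}\ln(1/\varepsilon)$. The algorithm needs no knowledge of the conditional variances, and the lower bound holds even when outer samples are free. If the assumptions hold uniformly in the loss threshold and the loss density is bounded below by a small constant, the optimal cost of Value-at-Risk has the same order.

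## 1. Introduction

This paper concerns the cost of estimating

$$\eta=\mathbb P\big[\,\mathbb E[X\mid Y]\ge 0\,\big].\tag{1.1}$$

In risk management, $Y$ is a market scenario, $X$ is a simulated portfolio loss minus a threshold, and $\eta$ is the probability of a large loss. One can draw outer samples of $Y$ and, for any scenario, inner samples of $X$.

Gordy and Juneja [9] obtained a root mean squared (RMS) error $\varepsilon$ with $O(\varepsilon^{-3})$ samples, under smoothness conditions. Broadie, Du and Moallemi [7] lowered the exponent to about $5/2$ by spending more inner samples on scenarios near the threshold. Giles and Haji-Ali [8] combined this idea with multilevel Monte Carlo and reached $O(\varepsilon^{-2}|\log\varepsilon|^2)$; see [11] for extensions. Their analysis rests on the ratio

$$\delta=\frac{|\mathbb E[X\mid Y]|}{\operatorname{Var}[X\mid Y]^{1/2}},$$

whose density is assumed to be at most $\rho_0$ near zero. The conditional variance itself is unknown and may vary over any range.

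Quantum algorithms estimate an ordinary mean with $O(\varepsilon^{-1})$ calls to a sampler [13, 14], and this order is optimal [15]. An et al. [2] developed a quantum multilevel method. Blanchet et al. [6] obtained the cost $\varepsilon^{-1}$, up to logarithmic factors, for nested expectations with a Lipschitz outer function, and [17] treats repeated nesting. Those results do not cover the step function in (1.1). Stamatopoulos et al. [16] do treat it, but they resolve every scenario to the same accuracy, so the inner and outer costs multiply. We know of no earlier quantum lower bound for (1.1) beyond $\Omega(\varepsilon^{-1})$.

Our main result is that, under the two assumptions of [8], the least number of black-box sampler calls that guarantees an RMS error $\varepsilon$ is

$$\Big(\frac\pi2+o(1)\Big)\,\rho_0\,\frac{\ln(1/\varepsilon)}{\varepsilon}.\tag{1.2}$$

Thus quantum sampling reduces the order of the bound in [8] to its square root, logarithm included, and no further. Informally, a scenario takes about $1/\delta$ calls to resolve, and $\rho_0\ln(1/\varepsilon)$ is the worst-case mean of $\min(1/\delta,1/\varepsilon)$.

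Section 2 proves the upper bound, using a quantum walk with an isolated eigenvalue that encodes $\eta$. The use of Cayley transforms and reflections comes from Kothari and O'Donnell [13]. The reuse of an auxiliary vector and the batching of calls come from the transducers of Belovs, Jeffery and Yolcu [4]. That work and [12] show that quantum subroutines can be charged their average cost, which suggests the order in (1.2) when the variances are known. The constant, and the treatment of unknown variances, need further arguments.

Section 3 proves the lower bound with a model problem in which shifting a hidden parameter by $m$ shifts $\eta$ by about $\rho_0m\ln(1/\varepsilon)$. Section 4 treats Value-at-Risk, and Section 5 lists some remaining questions.

## 2. Quantum estimators for nested expectations

### 2.1. Samplers and assumptions

Write $\mu=\mathbb E[X\mid Y]$ and $\sigma^2=\operatorname{Var}[X\mid Y]$, with $0<\sigma<\infty$, so that $\delta=|\mu|/\sigma$. Fix known constants $\rho_0,\delta_0>0$, $q>2$ and $\kappa_q>1$. The assumptions of [8] are as follows.

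**Assumption 2.1.** The variable $\delta$ has a density, which is at most $\rho_0$ on $[0,\delta_0]$.

**Assumption 2.2.** In every scenario, $\mathbb E[|X-\mu|^q\mid Y]\le\kappa_q\sigma^q$.

For a non-increasing function $\varphi\ge0$, Assumption 2.1 gives

$$\mathbb E[\varphi(\delta)]\le\rho_0\int_0^{\delta_0}\varphi(x)\,dx+\varphi(\delta_0).\tag{2.1}$$

Let $Y$ have density $p(y)$, and let $X=f(Y,Z)$, where $Z$ has conditional density $p(z\mid y)$. The densities refer to $\sigma$-finite measures on standard Borel spaces. The corresponding $L^2$ spaces $\mathcal Y$ and $\mathcal Z$ each have a fixed unit vector $|0\rangle$. The spaces and $f$ are known, and the densities are not. One may think of $Z$ as the full record of an inner simulation, from which $f$ reads off the result.

The *outer sampler* is a unitary $U_{\rm out}$ on $\mathcal Y$. The *inner sampler* is a unitary $U_{\rm in}$ on $\mathcal Y\otimes\mathcal Z$ that acts as a unitary $U_y$ on $\mathcal Z$ in scenario $y$. They satisfy

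$$U_{\rm out}|0\rangle=\sqrt p,\qquad U_y|0\rangle=\chi_y:=\sqrt{p(\cdot\mid y)}.$$

A *call* applies a sampler, its inverse or the identity, as selected by a control register. Between calls, an algorithm may perform any unitaries and measurements that do not depend on the samplers. Its output takes countably many values, and its cost is the largest number of calls it can make. Other operations are not counted. Classical nested simulation is the special case in which every sample is measured at once.

### 2.2. A walk for nested expectations

This subsection does not use Assumptions 2.1 and 2.2. Let

$$g(x)=\sum_{\ell=1}^n\frac{w_\ell\,x}{x^2+b_\ell^2},\qquad w_\ell,b_\ell>0,\quad n\ge0,$$

and let $G$ be a known bounded function of $Y$. We estimate $\zeta=\mathbb E[F]$, where $F=g(\mu)-G$, given numbers $\tau>0$ and $W$ such that

$$\mathbb E[F^2]\le\tau^2,\qquad \mathbb E\Big[(1+X^2)\,\frac{g(\mu)}{\mu}\Big]\le W.\tag{2.2}$$

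For self-adjoint $A$, let $\mathsf c(A)=(1-iA)(1+iA)^{-1}$. This operator is unitary, and for any vectors $x,x'$,

$$\mathsf c(A)(x+ix')=x-ix'\iff Ax=x'.\tag{2.3}$$

The walk depends on a trial value $a\in[-\tau,\tau]$, a number $\lambda>0$ and an integer $R\ge1$. On $\mathbb C^{2n}$ define

$$J=\bigoplus_\ell\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad B=\bigoplus_\ell\begin{pmatrix}0&b_\ell\\b_\ell&0\end{pmatrix},\qquad k=\bigoplus_\ell\begin{pmatrix}\sqrt{\lambda w_\ell}\\0\end{pmatrix},$$

and on $\mathbb C\oplus\mathbb C^{2n}$ define

$$A=\begin{pmatrix}\lambda(a+G)&k^*\\k&B\end{pmatrix}.$$

The state space is

$$\mathcal Y^{\oplus R}\oplus(\mathcal Y\otimes\mathbb C^{2n}\otimes\mathcal Z).$$

We call the copies of $\mathcal Y$ *cells*, numbered $0,\dots,R-1$, and the last summand the *reservoir*. One step $V$ of the walk consists of four unitary operations.

1. Multiply the reservoir by $\mathsf c(XJ)$.
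2. In scenario $y$, apply $\mathsf c(A)$ to the direct sum of cell $0$ and $\mathbb C^{2n}\otimes\chi_y$. Multiply the orthogonal complement of $\mathbb C^{2n}\otimes\chi_y$ in the reservoir by $-1$.
3. Apply the reflection $2|\sqrt p\rangle\langle\sqrt p|-1$ to cell $0$.
4. Move the content of each cell $j$ to cell $j-1$ modulo $R$.

Let $e$ be the unit vector with $\sqrt{p/R}$ in each cell and zero in the reservoir. Put $\xi=\lambda(a-F)$ and $\bar\xi=\lambda(a-\zeta)$.

**Lemma 2.3 (Properties of the walk).** *The operator $\sum_{|t|\le T}|t\rangle\langle t|\otimes V^t$ can be applied with $2T$ inner calls and $4\lceil T/R\rceil$ outer calls. Moreover, there is a vector $\Phi$ with*

$$V^R\Phi=\Phi-2i\bar\xi e,\qquad \|V\Phi-\Phi\|=\frac{2|\bar\xi|}{\sqrt R},\qquad\langle e,\Phi\rangle=1+i\bar\xi,\tag{2.4}$$

$$\|\Phi\|^2-1=\|\Phi-e\|^2\le4\lambda^2\tau^2+\lambda W/R.\tag{2.5}$$

*Proof.* Operation 2 and its inverse are known unitaries conjugated by $U_{\rm in}$ on the reservoir. The same two inner calls therefore serve for a forward, backward or idle step.

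Within a block of $R$ steps, each cell's content visits position $0$ once. The reflections of a forward block can thus be postponed to its end, and those of a backward block advanced to its start. Each group is a single reflection on $\mathcal Y$, controlled by $t$ and the cell number, and costs two outer calls.

Next let $u=-(B+\mu J)^{-1}k$. The square of the $\ell$th block of $B+\mu J$ is $\mu^2+b_\ell^2$. Hence $k^*u=-\lambda g(\mu)$ and $\|u\|^2=\lambda g(\mu)/\mu$. It follows that $A(1\oplus u)=\xi\oplus(-\mu Ju)$, and by (2.3),

$$\mathsf c(A)\big[(1+i\xi)\oplus(1-i\mu J)u\big]=(1-i\xi)\oplus(1+i\mu J)u.$$

Set $v=(1+iXJ)u\,\chi_y$. Operation 1 sends $v$ to

$$(1-i\mu J)u\,\chi_y-i(X-\mu)Ju\,\chi_y,$$

whose second term is orthogonal to $\mathbb C^{2n}\otimes\chi_y$. So operations 1 and 2 together send $(1+i\xi)\oplus v$ to $(1-i\xi)\oplus v$. Operation 3 sends $(1-i\xi)\sqrt p$ to $(1+i\xi)\sqrt p-2i\bar\xi\sqrt p$.

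Let $\Phi$ have $(1+i\xi)\sqrt{p/R}$ in each cell and $v\sqrt{p/R}$ in the reservoir. The preceding identities give (2.4). Finally, $\|v\|^2=(1+\mathbb E[X^2\mid Y])\|u\|^2$ and $\mathbb E[\xi^2]\le4\lambda^2\tau^2$, which gives (2.5). ∎

**Proposition 2.4 (A coarse estimator).** *Under (2.2), for $0<\varepsilon\le\tau$ there is an estimator $\hat\zeta\in[-\tau,\tau]$ with $\mathbb E[(\hat\zeta-\zeta)^4]\le\varepsilon^4$. It uses $O(\tau/\varepsilon)$ outer calls and $O((\tau+W)/\varepsilon)$ inner calls, with absolute implied constants.*

*Proof.* Take $\beta=10^{-3}$, $\lambda=\beta/(4\tau)$ and $R=1+\lceil2\lambda W/\beta^2\rceil$. Then $\|\Phi-e\|\le\beta$ and $|\bar\xi|\le\beta/2$. By (2.4), $\|V^R\Phi-\mathrm e^{-2i\bar\xi}\Phi\|\le4\beta|\bar\xi|$, so

$$\|V^{Rt}e-\mathrm e^{-2it\bar\xi}e\|\le2\beta+4\beta t|\bar\xi|.$$

Suppose that $|a-\zeta|\le\Delta\le\tau$, and take $t=\lceil1/(4\lambda\Delta)\rceil$. Then $|2t\bar\xi|\le1$. A Hadamard test returns a random sign with mean $\operatorname{Im}\langle e,V^{Rt}e\rangle$, which is within $4\beta$ of $\sin(2t\lambda(\zeta-a))$. The average of $O(r)$ tests is within $5\beta$ of this sine, except with probability $32^{-r}$.

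Clip the average to $[-\sin1,\sin1]$, take its arcsine, divide by $2t\lambda$, and add the result to $a$. Project onto $[-\tau,\tau]$. This update never moves $a$ by more than $2\Delta$. Outside the exceptional event, it leaves an error of at most $20\beta\Delta\le\Delta/2$.

Start from $a=0$, and at stage $j=0,\dots,N-1$ use $\Delta_j=2^{-j}\tau$ and $r=N-j$. If stage $j$ is the first to fail, the final error is at most $5\Delta_j$. The fourth moment of the error is therefore at most

$$\Delta_N^4\Big(1+5^4\sum_{r\ge1}16^r32^{-r}\Big)\le(6\Delta_N)^4.$$

Choose the least $N$ with $6\Delta_N\le\varepsilon$. The operator $V^R$ is applied $O(\sum_j(N-j)2^j)=O(\tau/\varepsilon)$ times, and $R=O(1+W/\tau)$. ∎

*Comment.* This estimator loses a constant factor because $\Phi$ is close to $e$, so little of the state is exposed to the inner sampler. For the optimal constant we choose $R$ smaller, placing almost all of $\Phi$ in the reservoir. The next lemma makes it possible to prepare such a state.

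**Lemma 2.5 (Spectral gap).** *Let $0<h\le1$. Suppose that $b_\ell\ge h$ for all $\ell$, that $|f|\le1/h$, and that $\mathbb E[X^2\mid Y]\le2$ in every scenario. Suppose also that*

$$|a|+|G|+\sum_\ell w_\ell/b_\ell\le M\quad\text{and}\quad hR(1+\lambda M)\le1.$$

*Then the spectral subspace of $V$ for the arc $\{\mathrm e^{i\omega}:|\omega|<h/12\}$ has dimension at most one.*

*Proof.* Define $V_0$ by replacing the reflection in operation 3 with $-1$. Then $V-V_0$ has rank one, and $V_0$ acts separately in each scenario. We show that in no scenario does its spectrum meet the arc.

Fix $y$ and $|\omega|<h/12$. In this scenario, $V_0$ is a finite-rank perturbation of $(-1)\oplus(-\mathsf c(XJ))$. The spectrum of the latter is at distance at least $h$ from $1$, since $|1+\mathsf c(x)|=2/\sqrt{1+x^2}$. By the Fredholm alternative, it suffices to show that $\mathrm e^{i\omega}$ is not an eigenvalue of $V_0$.

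Let an eigenvector have entry $\alpha$ in cell $0$ and reservoir part $\psi$. Cell $j$ must then contain $\mathrm e^{ij\omega}\alpha$, and operation 2 must leave $-\mathrm e^{iR\omega}\alpha$ in cell $0$. The part of the eigenvalue equation orthogonal to $\chi_y$ says that

$$(\mathsf c(XJ)+\mathrm e^{i\omega})\psi=2u\,\chi_y\quad\text{for some }u\in\mathbb C^{2n}.$$

Put $s=\tan(\omega/2)$ and $Q=(XJ+s)(1-sXJ)^{-1}$. Solving for $\psi$ gives

$$\mathsf c(XJ)\psi=(1-iQ)u\,\chi_y,\qquad \mathrm e^{i\omega}\psi=(1+iQ)u\,\chi_y.$$

The matrix $\bar Q=\mathbb E[Q\mid Y=y]$ is diagonal. Since $|s|\le h/12$ and $Q-XJ=s(1+X^2)(1-sXJ)^{-1}$, we have $\|\bar Q-\mu J\|\le h/2$. The $\ell$th block of $B+\bar Q$ therefore has an inverse of norm at most $2/b_\ell$.

Define complex numbers $\alpha_0,\alpha_1$ by $\alpha_0+i\alpha_1=\alpha$ and $\alpha_0-i\alpha_1=-\mathrm e^{iR\omega}\alpha$. Then $\alpha_0=\tan(R\omega/2)\,\alpha_1$. By (2.3), operation 2 requires

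$$A(\alpha_0\oplus u)=\alpha_1\oplus(-\bar Qu).$$

Hence $u=-\alpha_0(B+\bar Q)^{-1}k$ and $|\alpha_1|\le2\lambda M|\alpha_0|$. This gives $|\alpha_0|\le hR\lambda M|\alpha_0|/6$. So $\alpha_0$, $\alpha_1$ and $u$ vanish, and so does the supposed eigenvector.

It follows that $\|(V_0-1)\Psi\|\ge|\mathrm e^{ih/12}-1|\,\|\Psi\|$ for all $\Psi$. The same inequality holds for $V$ on the kernel of $V-V_0$, which has codimension one. It fails for every nonzero vector in the spectral subspace of the arc, so that subspace has dimension at most one. ∎

### 2.3. The step function

We may assume $q\le4$, by Jensen's inequality. In this subsection $\varepsilon\to0$, and all asymptotic statements are uniform over problems satisfying Assumptions 2.1 and 2.2. Set

$$L=\ln(1/\varepsilon),\qquad D=\ln L,\qquad h=\varepsilon/D.$$

Any fixed power of $D$ is negligible compared with any positive power of $L$.

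#### 2.3.1. Algorithm

Take $b_\ell=(2\ell-1)h$, $w_\ell=4h/\pi$ and $n=\lceil h^{-2}\rceil$. Then $g$ is a partial sum of the partial fraction expansion of $\tanh(\pi x/(2h))$, with remainder $O(h|x|)$. Thus $|g|\le1$, $\sum_\ell w_\ell/b_\ell=O(L)$, and for $|x|\le2$,

$$0<\frac{g(x)}x\le\min\Big(\frac1{|x|},\frac\pi{2h}\Big),\qquad|g(x)-\operatorname{sign}x|\le2\mathrm e^{-\pi|x|/h}+O(h).\tag{2.6}$$

An *extended scenario* $\widetilde Y$ consists of $Y$ and two independent sets of inner samples.

- The first set has $\lceil L^{1/2}\rceil$ samples. Let $G$ be the sign of their mean.
- The second set has $\lceil80L\rceil$ blocks of $\lceil C_0D^{q/(q-2)}\rceil$ samples, where $C_0$ is a large constant depending on $q$ and $\kappa_q$. Let $\widehat M_2$ be a median of the block averages of $X^2$.

One outer call and $LD^{O(1)}$ inner calls form an outer sampler for $\widetilde Y$. For a fresh inner sample $X$, let $\widetilde X$ be $X/\widehat M_2^{1/2}$ clipped to $[-1/h,1/h]$, or $0$ if $\widehat M_2=0$. We apply Section 2.2 to $(\widetilde X,\widetilde Y)$, with $\tilde\mu=\mathbb E[\widetilde X\mid\widetilde Y]$ and $F=g(\tilde\mu)-G$.

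The second set of samples removes the unknown scale. The first supplies a control variate, which makes calls to the expensive extended sampler rare. The algorithm uses the numbers $\tau\asymp L^{-1/8}$ and $W\sim2\rho_0L$ of Lemma 2.7 below.

**Algorithm 1.**

1. Compute an estimate $\widehat G$ of $\mathbb E[G]$ with tolerance $h$. Use Proposition 2.4 with $g=0$, extending $Y$ by the first set of samples only.
2. Compute an estimate $a$ of $\mathbb E[F]$ with tolerance $D\varepsilon$, again by Proposition 2.4. Form the walk $V$ with this $a$, with $\lambda=1/\tau$ and with $R=\lceil W/(\tau D)\rceil$.
3. Let $T_1=\lceil L^{1/3}/h\rceil$. Prepare a uniform superposition of $t=0,\dots,T_1-1$, apply $V^t$ to $e$, and test whether the $t$ register is still in the uniform state. Perform $\lceil L^{1/3}\rceil$ independent trials. Let $\widehat P$ be the fraction of successes, and keep one successful state. If there is none, set $\hat\zeta=a$ and go to step 6.
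4. Let $T=\lceil\pi\rho_0L/(4\varepsilon)\rceil$. Prepare $\sum_{|t|\le T}c_t|t\rangle$, where $c_t=(T+1)^{-1/2}\cos\frac{\pi t}{2T+2}$, and apply $V^t$ to the state that was kept. Measure the $t$ register in the Fourier basis of size $2T+2$, obtaining an angle $\hat\theta$.
5. Clip $\tau R\sin\hat\theta/(2\widehat P)$ to $[-D^3\varepsilon,D^3\varepsilon]$, and add it to $a$ to obtain $\hat\zeta$.
6. Return $\hat\eta=(1+\widehat G+\hat\zeta)/2$.

Step 4 is phase estimation with the standard optimal window; see [5].

#### 2.3.2. Analysis

**Theorem 2.6 (Upper bound).** *Under Assumptions 2.1 and 2.2, Algorithm 1 has RMS error at most $(1+o(1))\varepsilon$. It makes at most $(\pi/2+o(1))\rho_0L/\varepsilon$ inner calls and $O(D/\varepsilon)$ outer calls.*

Running the algorithm at tolerance $(1-o(1))\varepsilon$ gives the upper bound in (1.2). We first verify (2.2).

**Lemma 2.7.** *Under Assumptions 2.1 and 2.2, there is a set of good extended scenarios, of probability at least $1-\varepsilon^{10}$, on which $\mathbb E[\widetilde X^2\mid\widetilde Y]\le2$. Conditionally on this set, (2.2) holds with known numbers $\tau\asymp L^{-1/8}$ and $W=(2+o(1))\rho_0L$, and the mean $\zeta$ of $F$ satisfies*

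$$\zeta+\mathbb E[G]=2\eta-1+O(h).\tag{2.7}$$

*Proof.* Let $M_2=\mathbb E[X^2\mid Y]=\sigma^2(1+\delta^2)$. Assumption 2.2 gives $\mathbb E[|X|^q\mid Y]\le2^q\kappa_qM_2^{q/2}$.

For independent centred variables and $1\le r\le2$, the von Bahr–Esseen inequality [3] states that $\mathbb E|\sum_jZ_j|^r\le2\sum_j\mathbb E|Z_j|^r$. Apply it with $r=q/2$. For large $C_0$, each block average of $X^2$ is within $M_2/D$ of $M_2$ with conditional probability at least $3/4$. Call $\widetilde Y$ good if $|\widehat M_2-M_2|\le M_2/D$. Hoeffding's inequality gives the stated probability.

On good scenarios, $\mathbb E[\widetilde X^2\mid\widetilde Y]\le1+o(1)$. Clipping changes the conditional mean by $O(h^{q-1})=o(h)$. Therefore, uniformly for $\delta\ge h$,

$$\tilde\mu=(1+o(1))\operatorname{sign}(\mu)\,\frac{\delta}{\sqrt{1+\delta^2}}.$$

Write $\mathbb E'$ for expectation conditional on the good set. By (2.1) and (2.6),

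$$\mathbb E'|g(\tilde\mu)-\operatorname{sign}\mu|=O\Big(\mathbb P[\delta<h]+\mathbb E\big[\mathrm e^{-\min(\delta,1)/h}\big]+h\Big)=O(h).$$

This proves (2.7). Similarly,

$$\mathbb E'\Big[(1+\widetilde X^2)\frac{g(\tilde\mu)}{\tilde\mu}\Big]\le(2+o(1))\Big(\frac{\pi}{2h}\mathbb P[\delta<h]+1+\mathbb E\Big[\frac{\mathbf 1_{\delta\ge h}}\delta\Big]\Big)\le(2+o(1))\rho_0L.$$

Finally, as in [8, Proposition 2.2], Chebyshev's inequality and (2.1) give

$$\mathbb P[G\ne\operatorname{sign}\mu]\le\mathbb E\min(1,L^{-1/2}\delta^{-2})=O(L^{-1/4}).$$

Hence $\mathbb E'[F^2]=O(L^{-1/4})$. ∎

*Proof of Theorem 2.6.*

**Bounding the work.** Step 1 makes $O(D/\varepsilon)$ outer calls and $O(DL^{1/2}/\varepsilon)$ inner calls. Apart from those inside the extended sampler, steps 2, 3 and 4 make respectively

$$O\Big(\frac L{D\varepsilon}\Big),\qquad O\Big(\frac{DL^{2/3}}\varepsilon\Big),\qquad 2T$$

inner calls. These three steps call the extended sampler $O(\tau/\varepsilon+T/R)=O(\tau D/\varepsilon)$ times, which costs $L^{7/8}D^{O(1)}/\varepsilon$ further inner calls. The total number of inner calls is $2T+o(L/\varepsilon)$, as claimed.

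**Removing bad scenarios.** The square-root densities of $\widetilde Y$ before and after conditioning on the good set are within $2\varepsilon^5$ of each other. A rotation within $2\varepsilon^5$ of the identity takes one to the other.

For the analysis, compose the extended sampler with this rotation. This changes the law of the bounded output by $O(\varepsilon^3)$ in total variation, which is negligible. The walk now preserves the subspace over good scenarios, and we restrict it to that subspace. Proposition 2.4 applies, and so does Lemma 2.5 with $M=O(L)$.

**Localising the error.** If $|a-\zeta|>D^3\varepsilon$, then $|\hat\zeta-\zeta|\le2|a-\zeta|$. This event contributes at most

$$\frac{4(D\varepsilon)^4}{(D^3\varepsilon)^2}=o(\varepsilon^2)$$

to the mean squared error. From now on fix $a$ with $|a-\zeta|\le D^3\varepsilon$. Clipping in step 5 can then only reduce the error, which is always at most $2D^3\varepsilon$. We may therefore disregard events of probability $O(L^{-c})$ for any fixed $c>0$.

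**Identifying the eigenvalue.** Write $\Phi=\Phi_0+\Phi_1$, where $\Phi_0$ is the spectral component in the arc of Lemma 2.5. Since $|\bar\xi|\le D^3\varepsilon/\tau$, (2.4) gives

$$\|\Phi_1\|=O\Big(\frac{|\bar\xi|}{h\sqrt R}\Big)=O\Big(\frac{D^{9/2}}{\sqrt{\tau W}}\Big)=O(L^{-1/3}).$$

By (2.5), $1\le\|\Phi\|^2\le D+5$. Hence $\Phi_0\ne0$, and $\phi=\Phi_0/\|\Phi_0\|$ spans the spectral subspace of the arc. Let $\mathrm e^{i\theta}$ be its eigenvalue.

We have $\langle\Phi_0,e\rangle=1+O(L^{-1/3})$, so

$$P:=|\langle\phi,e\rangle|^2=\frac{1+O(L^{-1/3})}{\|\Phi_0\|^2}\ge\frac{1-o(1)}{D}.$$

Pairing the first identity in (2.4) with $\Phi_0$ gives

$$(\mathrm e^{iR\theta}-1)\|\Phi_0\|^2=-2i\bar\xi\,\langle\Phi_0,e\rangle.$$

Since $R|\theta|\le Rh=o(1/L)$, we conclude that

$$\zeta-a=\frac{\tau R\,\theta}{2P}\big(1+O(L^{-1/3})\big),\qquad\frac{\tau R}{2P}\le(1+o(1))\rho_0L.\tag{2.8}$$

In particular, $|\theta|=O(D^4\varepsilon/L)$.

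**Bounding the error.** A successful trial in step 3 produces the unnormalised state

$$\frac1{T_1}\sum_{t=0}^{T_1-1}V^te=\langle\phi,e\rangle\phi+O\Big(T_1|\theta|+\frac1{T_1h}\Big)=\langle\phi,e\rangle\phi+O(L^{-1/3}).$$

The success probability is thus $P+O(L^{-1/3})$. Up to a phase, the normalised state is within $O(D^{1/2}L^{-1/3})$ of $\phi$, so we may replace it by $\phi$. By Chebyshev's inequality, $|\widehat P/P-1|\le L^{-1/12}$ except with probability $O(DL^{-1/6})$. We condition on such a value of $\widehat P$.

On the eigenvector $\phi$, step 4 gives

$$\mathbb E\big[\mathrm e^{i(\hat\theta-\theta)}\big]=\sum_tc_tc_{t+1}=\cos\frac\pi{2T+2}.$$

Therefore

$$\mathbb E\big[(\sin\hat\theta-\sin\theta)^2\big]\le\mathbb E\big|\mathrm e^{i\hat\theta}-\mathrm e^{i\theta}\big|^2\le\Big(\frac\pi{2T}\Big)^2.$$

By (2.8), $\tau R\sin\theta/(2\widehat P)$ differs from $\zeta-a$ by $O(L^{-1/12}D^3\varepsilon)=o(\varepsilon)$. The RMS error of $\hat\zeta$ is consequently at most

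$$(1+o(1))\,\rho_0L\,\frac\pi{2T}+o(\varepsilon)=(2+o(1))\varepsilon.$$

The error of $\widehat G$ and the bias in (2.7) are both $O(h)=o(\varepsilon)$. Step 6 halves the total error. ∎

## 3. A model problem

We now construct problems on which no algorithm improves the leading term of Theorem 2.6.

**Theorem 3.1 (Lower bound).** *Consider an algorithm that makes at most $K$ inner calls and any number of outer calls. On some problem satisfying Assumptions 2.1 and 2.2, its RMS error is at least*

$$\Big(\frac\pi2-o(1)\Big)\rho_0\,\frac{\ln K}K\qquad(K\to\infty).$$

*Consequently, an RMS error $\varepsilon$ on all such problems requires $(\pi/2-o(1))\rho_0\varepsilon^{-1}\ln(1/\varepsilon)$ inner calls.*

**Problem setup.** Let $Z\in\{-1,1\}$, with $|0\rangle$ corresponding to $-1$. Consider the inner sampler

$$\exp\big((\pi/4+\vartheta)\Omega\big),\qquad\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

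For $X=Z$ and $|\vartheta|<\pi/4$, it gives $\mu=\sin2\vartheta$, $\sigma=\cos2\vartheta$ and $\delta=\tan2|\vartheta|$. The normalised $q$th moment is continuous in $\vartheta$ and equals $1$ at $\vartheta=0$. Fix $0<t_*\le\min(1/8,1/(4\rho_0))$ so that this moment is at most $\kappa_q$ whenever $|\vartheta|\le2t_*$.

Fix $\gamma\in(0,1/2)$ and set

$$\Delta=K^{-3},\qquad t_j=j\Delta,\qquad\mathcal I=\{j\in\mathbb N:K^{\gamma-1}\le t_j\le t_*\},\qquad p_0=2\rho_0(1-\gamma)\Delta.$$

A scenario is a pair $(j,w)$, where $w$ is uniform on $[0,1]$ and independent of $j$. Each $j\in\mathcal I$ has probability $p_0$, and these probabilities sum to at most $1/2$. For such $j$, take $X=Z$ and

$$\vartheta=\vartheta_j+(1-\gamma)\Delta\,(w-\tfrac12).$$

The remaining probability goes to a single background index, for which $\vartheta=0$ and $X=Z-(\delta_0+1+w)$. Fix any outer sampler for this law. Only the angles $\vartheta_j$ are unknown.

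Given a real parameter $m$, draw these angles independently, once and for all, according to

$$\vartheta_j=\pm r_j\ \text{ with probability }\ \frac12\Big(1\pm\frac m{r_j}\Big),\qquad r_j=\sqrt{t_j^2+m^2}.\tag{3.1}$$

Write $\mathbb E_m$ for expectation over this draw and over the algorithm.

**Verifying the assumptions.** Let $|m|\le s_0/K$, where $s_0$ is fixed and $K$ is large. Then $t_j/r_j=1-O(K^{-2\gamma})$, and so $r_{j+1}-r_j\ge(1-\gamma)\Delta$.

Given $j\in\mathcal I$, the variable $|\vartheta|$ is uniform on an interval of length $(1-\gamma)\Delta$ centred at $r_j$. These intervals do not overlap, so these scenarios give $|\vartheta|$ a density of at most $2\rho_0$. The derivative of $\tan2x$ is at least $2$, so they give $\delta$ a density of at most $\rho_0$. They also have $|\vartheta|\le2t_*$.

In the background, $\delta$ has a density supported above $\delta_0$, and the normalised moment is $1$. Both assumptions thus hold for every outcome of (3.1).

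**Dependence on the parameter.** We have $\eta=p_0\,\#\{j\in\mathcal I:\vartheta_j>0\}$. Put $\eta_0=p_0|\mathcal I|/2$ and

$$\Xi=p_0\,\#\{j\in\mathcal I:\vartheta_j>0\}-\eta_0,\qquad\Gamma=\frac{p_0}2\sum_{j\in\mathcal I}\frac1{t_j}=(1-\gamma)^2\rho_0\ln K+O(1).$$

By (3.1), $\mathbb E_m[\Xi]=\Gamma m\,(1+O(K^{-2\gamma}))$. The variance of $\Xi$ is at most $p_0^2|\mathcal I|/4=O(K^{-3})$. Hence

$$\sup_{|m|\le s_0/K}\mathbb E_m\big[(\Xi-\Gamma m)^2\big]=o(K^{-2}).\tag{3.2}$$

**Estimating the parameter.** By (3.2), $\eta$ magnifies $m$ by a logarithmic factor. The next lemma shows that $m$ is nevertheless no easier to estimate than the angle of a single rotation.

**Lemma 3.2.** *There is a number $s_0$, depending only on $\gamma$, such that every output $\hat m$ obtained with at most $K$ inner calls satisfies*

$$\sup_{|m|\le s_0/K}\mathbb E_m\big[(\hat m-m)^2\big]\ge(1-\gamma)^2\Big(\frac\pi{2K}\Big)^2.$$

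*Comment.* The proof keeps the random input in superposition, as in the adversary method [1]. The law (3.1) is chosen so that the resulting state is band-limited in $m$. The second half of the proof is then the argument of Górecki et al. [10], included for completeness.

*Proof.* For each $j\in\mathcal I$, introduce a qubit in the state $(1,0)$, inaccessible to the algorithm. Let

$$H_j(m)=\begin{pmatrix}m&t_j\\t_j&-m\end{pmatrix}$$

act on this qubit. Its eigenvalues are $\pm r_j$, and its mean in the state $(1,0)$ is $m$. Its spectral distribution in that state is therefore exactly (3.1).

In every inner call, replace the number $\vartheta_j$ by the operator $H_j(m)$. For fixed real $m$, these operators commute with one another and with the whole computation. Expanding in their joint eigenbasis shows that the output has the same law as under $\mathbb E_m$.

A modified call, including its control register, has the form $\exp(C+mC')$. Here $C$ and $C'$ are bounded and skew-adjoint, and $\|C'\|\le1$. This is an entire function of $m$ with norm at most $\mathrm e^{|\operatorname{Im}m|}$. Nothing else in the computation depends on $m$.

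Defer all measurements and put $s=Km$. The final state $\Psi(s)$ is entire, has unit norm for real $s$, and satisfies $\|\Psi(s)\|\le\mathrm e^{|\operatorname{Im}s|}$.

Let $\Pi_\nu$ be the projections of the final measurement, and let $\hat s_\nu$ be the corresponding values of $K\hat m$. By clipping, we may assume $|\hat s_\nu|\le s_0$. Choose a function $\varphi$ with $\int|\varphi|^2=1$ whose Fourier transform is smooth and supported in $[-\gamma,\gamma]$.

By the Paley–Wiener theorem, the Fourier transform of $\varphi\,\Pi_\nu\Psi$ vanishes outside $[-1-\gamma,1+\gamma]$. It lies in $H^1(\mathbb R)$, because $\varphi$ decays rapidly. Wirtinger's inequality states that $\int\|y'\|^2\ge(\pi/l)^2\int\|y\|^2$ for an $H^1$ function $y$ supported in an interval of length $l$. After a translation in $s$, Plancherel's theorem gives

$$\int(s-\hat s_\nu)^2|\varphi|^2\|\Pi_\nu\Psi\|^2\,ds\ge\frac{\pi^2}{4(1+\gamma)^2}\int|\varphi|^2\|\Pi_\nu\Psi\|^2\,ds.$$

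Summing over $\nu$ yields

$$\int|\varphi(s)|^2\,\mathbb E_{s/K}\big[(K\hat m-s)^2\big]\,ds\ge\frac{\pi^2}{4(1+\gamma)^2}.$$

The range $|s|>s_0$ contributes at most $\int_{|s|>s_0}4s^2|\varphi|^2\,ds$, which tends to zero as $s_0\to\infty$. Since $(1+\gamma)^{-1}>1-\gamma$, a large enough $s_0$ proves the lemma. ∎

*Proof of Theorem 3.1.* Suppose that $\hat\eta$ has RMS error at most $\varepsilon$ on all problems satisfying the assumptions. By (3.2), $\hat m=(\hat\eta-\eta_0)/\Gamma$ has RMS error at most $(\varepsilon+o(1/K))/\Gamma$ whenever $|m|\le s_0/K$. Lemma 3.2 gives

$$\varepsilon\ge\big((1-\gamma)^3-o(1)\big)\frac{\pi\rho_0\ln K}{2K}.$$

Letting $\gamma\to0$ proves the first claim. For small $\varepsilon$, that claim forces $K\ge1/\varepsilon$. Hence $\ln K\ge\ln(1/\varepsilon)$, and the second claim follows. ∎

## 4. Beyond probabilities

We now prescribe $\eta\in(0,1)$ and seek the Value-at-Risk $x_\eta$, defined by $\mathbb P[\mu\ge x_\eta]=\eta$. The classical root-finding method in [8] was observed numerically to cost about as much as a single loss probability. In the quantum model we can prove the analogous statement, together with a matching lower bound.

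**Assumption 4.1.** The root $x_\eta$ lies in $[-1,1]$. For every $x\in[-1,1]$, the pair $(X-x,Y)$ satisfies Assumptions 2.1 and 2.2. Moreover, for a known $\rho_->0$,

$$\mathbb P[x\le\mu<x']\ge\rho_-(x'-x)\qquad\text{whenever }-1\le x<x'\le1.$$

**Theorem 4.2.** *Under Assumption 4.1, $x_\eta$ can be estimated with RMS error $\varepsilon$ using $O(\varepsilon^{-1}\ln(1/\varepsilon))$ calls. If $\rho_-\le\frac14\min(\rho_0,\eta,1-\eta)$, then $\Omega(\varepsilon^{-1}\ln(1/\varepsilon))$ inner calls are necessary in the worst case.*

*Proof.* For the upper bound, start with the interval $[-1,1]$. At stage $j=0,\dots,N-1$, the current interval has midpoint $x_j$ and half-length $\Delta_j=(3/4)^j$. Estimate $\mathbb P[\mu\ge x_j]$ to within $\rho_-\Delta_j/2$, with failure probability $4^{-(N-j)}$, by taking the median of $O(N-j)$ runs of Algorithm 1.

If the estimate is at least $\eta$, discard the left quarter of the interval. Otherwise discard the right quarter. By Assumption 4.1, a successful stage keeps $x_\eta$ in the interval. If stage $j$ is the first to fail, the final midpoint has error at most $2\Delta_j$.

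The mean squared error is thus at most $\Delta_N^2\big(1+4\sum_{r\ge1}(4/9)^r\big)$. Choose the least $N$ with $3\Delta_N\le\varepsilon$. The cost is

$$O\Big(\sum_j(N-j)\Delta_j^{-1}\ln(1/\varepsilon)\Big)=O(\varepsilon^{-1}\ln(1/\varepsilon)).$$

For the lower bound, use the model problem with $\rho_0/8$ in place of $\rho_0$, and decrease $t_*$ until $\eta_0\le\rho_-$. Replace the background by known scenarios with $X=\mu+Z$ and a fair sign $Z$. Give their means

- density $\rho_-$ on $[-1,1]$;
- mass $\eta-\eta_0-\rho_-$, spread uniformly on $[\delta_0+2,\delta_0+3]$;
- mass $1-\eta-\eta_0-\rho_-$, spread uniformly on $[-\delta_0-3,-\delta_0-2]$.

For $|x|\le1$ and $|\vartheta|\le1/4$, the map $\vartheta\mapsto(\sin2\vartheta-x)/\cos2\vartheta$ has derivative at least $1$. The density of $|\mu-x|/\sigma$ on $[0,\delta_0]$ is therefore at most $\rho_0/2+2\rho_-\le\rho_0$.

Also $\mathbb P[\mu\ge0]=\eta+\Xi$, with $|\Xi|\le\eta_0\le\rho_-$. So $x_\eta$ lies between $0$ and $\Xi/\rho_-$, and Assumption 4.1 holds.

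Only background scenarios have $|\mu|\le K^{\gamma-1}$. Hence $x_\eta=\Xi/\rho_-$ unless $|\Xi|>\rho_-K^{\gamma-1}$. In that case $|\Xi|\le2|\Xi-\mathbb E_m\Xi|$ for large $K$, and the latter variable has RMS size $O(K^{-3/2})$.

By (3.2), $x_\eta$ therefore differs from $\Gamma m/\rho_-$ by $o(1/K)$ in RMS. The proof of Lemma 3.2 is unaffected by the new background. It follows that the worst-case RMS error after $K$ inner calls is $\Omega(K^{-1}\ln K)$. ∎

## 5. Conclusions

Under the assumptions of Giles and Haji-Ali, the optimal number of black-box quantum sampler calls for a loss probability is asymptotic to $\frac\pi2\rho_0\varepsilon^{-1}\ln(1/\varepsilon)$. The leading term depends only on the density bound for $\delta$. It is unaffected by the moment order $q>2$, by ignorance of the conditional variances, or by whether outer calls are charged. Under the conditions of Theorem 4.2, Value-at-Risk has the same order of cost.

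We have not determined the leading constant for Value-at-Risk, and we have not counted elementary gates. The algorithm also needs one coherent run containing almost all of its calls. It remains to find the optimal cost when the length of a coherent run is limited.

## References

[1] A. Ambainis, *Quantum lower bounds by quantum arguments*, J. Comput. System Sci., 64 (2002), pp. 750–767.

[2] D. An, N. Linden, J.-P. Liu, A. Montanaro, C. Shao and J. Wang, *Quantum-accelerated multilevel Monte Carlo methods for stochastic differential equations in mathematical finance*, Quantum, 5 (2021), 481.

[3] B. von Bahr and C.-G. Esseen, *Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$*, Ann. Math. Statist., 36 (1965), pp. 299–303.

[4] A. Belovs, S. Jeffery and D. Yolcu, *Taming quantum time complexity*, Quantum, 8 (2024), 1444.

[5] D. W. Berry and H. M. Wiseman, *Optimal states and almost optimal adaptive measurements for quantum interferometry*, Phys. Rev. Lett., 85 (2000), 5098.

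[6] J. Blanchet, Y. Hamoudi, M. Szegedy and G. Wang, *Non-linear quantum Monte Carlo*, arXiv:2502.05094, 2025.

[7] M. Broadie, Y. Du and C. C. Moallemi, *Efficient risk estimation via nested sequential simulation*, Management Sci., 57 (2011), pp. 1172–1194.

[8] M. B. Giles and A.-L. Haji-Ali, *Multilevel nested simulation for efficient risk estimation*, SIAM/ASA J. Uncertain. Quantif., 7 (2019), pp. 497–525; arXiv:1802.05016.

[9] M. B. Gordy and S. Juneja, *Nested simulation in portfolio risk measurement*, Management Sci., 56 (2010), pp. 1833–1848.

[10] W. Górecki, R. Demkowicz-Dobrzański, H. M. Wiseman and D. W. Berry, *$\pi$-corrected Heisenberg limit*, Phys. Rev. Lett., 124 (2020), 030501.

[11] A.-L. Haji-Ali, J. Spence and A. Teckentrup, *Adaptive multilevel Monte Carlo for probabilities*, SIAM J. Numer. Anal., 60 (2022), pp. 2125–2149.

[12] S. Jeffery, *Quantum subroutine composition*, arXiv:2209.14146, 2022.

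[13] R. Kothari and R. O'Donnell, *Mean estimation when you have the source code; or, quantum Monte Carlo methods*, Proceedings of SODA, 2023.

[14] A. Montanaro, *Quantum speedup of Monte Carlo methods*, Proc. R. Soc. A, 471 (2015), 20150301.

[15] A. Nayak and F. Wu, *The quantum query complexity of approximating the median and related statistics*, Proceedings of STOC, 1999.

[16] N. Stamatopoulos, B. D. Clader, S. Woerner and W. J. Zeng, *Quantum risk analysis of financial derivatives*, arXiv:2404.10088, 2024.

[17] Y. Sun, G. Wang and J. Blanchet, *Optimal quantum speedups for repeatedly nested expectation estimation*, arXiv:2602.08120, 2026.
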